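# The power envelope for comparing an estimable parameter across many small samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Romero-Madroñal, Sillero-Denamiel and Jiménez-Gamero proposed a U-statistic test of the hypothesis that $k$ populations share the value of a parameter defined by a kernel of degree $m$. This paper determines how far its local power can be increased when $k\to\infty$ and the samples have a fixed size $n\ge 2m$. We consider alternatives in which the parameters have variance of order $k^{-1/2}$ and the populations approach a common distribution. The kernel is assumed to have bounded fourth moments and, at that distribution, to be non-degenerate and to satisfy an irreducibility condition. We find the supremum of the power that an asymptotically valid nonparametric test can guarantee, and we construct tests that approach it. The U-statistic test attains this envelope if $m=1$ or $n=2m$. In general it needs more populations than an optimal test, by a factor whose supremum over kernels, distributions and sample sizes lies between $4^{m-1}/\sqrt{18m-6}$ and $4^m$. For $m=2$ we characterize the cases in which nothing can be gained. In particular, for $n\ge5$ and distributions with at least three support points, the test for variances is optimal exactly at zero skewness, and the test for Gini mean differences is never optimal.

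## 1 Introduction

When many populations are compared and few observations are available from each, the relevant asymptotic theory lets the number $k$ of populations grow. For means, this theory was developed by Boos and Brownie (1995) and Akritas and Papadatos (2004), among others. Romero-Madroñal, Sillero-Denamiel and Jiménez-Gamero (2025), henceforth RSJ, extended it to every parameter that is the expectation of a kernel of degree $m$. They estimate the variance $D_k$ of the $k$ parameters without bias, by means of U-statistics, and reject homogeneity when the studentized estimate is large. For bounded sample sizes, their test has non-trivial limiting power when $D_k$ is of order $k^{-1/2}$.

It is natural to ask whether another test can do better. U-statistics have minimum variance among unbiased estimators (Halmos, 1946), but this does not settle the question, because a test statistic only needs to be centered under the null hypothesis. If a sample has more than $2m$ observations, the spare ones can be used to weight the contribution of its population. We show that this can reduce the variance, and that no other improvement is possible in the local maximin sense.

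The closest optimality theory concerns tests for neglected heterogeneity. In parametric models it is based on second derivatives of the likelihood (Chesher, 1984; Gu, 2016). Hahn, Newey and Smith (2014) and Qian (2026) treat models defined by finitely many moment conditions. Qian obtains an asymptotically uniformly most powerful test for a scalar random coefficient that is independent of the shocks. In our problem each population has its own unrestricted distribution, which may change together with the parameter, and no list of moment conditions is given in advance. Kania, Wasserman and Balakrishnan (2025) obtain minimax separation rates for the homogeneity of many binomial proportions. Those results concern one linear parameter and hold up to constants. We know of no earlier power envelope for the problem of RSJ.

In this work the sample size $n\ge2m$ is fixed, and power is evaluated near a distribution that satisfies the moment, non-degeneracy and irreducibility conditions of Section 3. The level is required to hold for heterogeneous populations. We first show that the envelope is given by a least squares problem. We then bound the worst-case ratio $K_m$ between the number of populations needed by the RSJ test and the number needed by an optimal test:

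$$
\frac{4^{m-1}}{\sqrt{18m-6}}\le K_m\le 4^m-m(2m+1).
$$

Thus the possible gain is bounded independently of the kernel, the sample space and $n$, and its exponential growth rate in $m$ is exactly $4$.

The proofs identify the second moment of a U-statistic with the Bombieri norm of a homogeneous polynomial. The upper bound on $K_m$ then follows from a classical identity for products of polynomials (Trèves, 1959; Newman and Shapiro, 1966; Reznick, 1993). The least favorable alternatives start from the usual symmetric perturbation of size $k^{-1/4}$ (Ingster and Suslina, 2003). We add a vanishing fraction of other populations, placed so that they neutralize every statistic except the weighted ones.

The paper is organized as follows. Section 2 defines the weighted statistics, and Section 3 gives the envelope. Section 4 compares the RSJ test with it. Section 5 treats three parameters, and Section 6 lists open questions. All proofs are in Section 7. The appendix recalls the polynomial identity.

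## 2 Test statistics

Let $(E,\mathcal E)$ be a measurable space with $\mathcal E$ countably generated. Let $h:E^m\to\mathbb R$ be a symmetric measurable kernel, and put $\theta(Q)=\int h\,dQ^m$. Fix $n\ge2m$ and write $N=n-2m$. For each $k$ we observe independent samples $\mathbf X_1,\dots,\mathbf X_k$ of size $n$ from distributions $P_{k1},\dots,P_{kk}$. Put

$$
\theta_i=\theta(P_{ki}),\qquad \bar\theta=\frac1k\sum_{i=1}^k\theta_i,\qquad D_k=\frac1k\sum_{i=1}^k(\theta_i-\bar\theta)^2 .
$$

The null hypothesis is $H_0:\theta_1=\dots=\theta_k$. Limits are taken as $k\to\infty$ unless stated otherwise.

Fix $\alpha\in(0,1/2)$ and let $z_\alpha=\Phi^{-1}(\alpha)$. An array $(P_{ki})$ is *regular* if $\sup_{k,i}\int h^4dP_{ki}^m<\infty$. A sequence $\phi=(\phi_k)$ of possibly randomized tests is *valid* if $\limsup\mathbb E\phi_k\le\alpha$ along every regular array that satisfies $H_0$.

Write $\otimes$ for the product of kernels on disjoint arguments, and $\operatorname{Sym}$ for the average over all permutations of the arguments. A *weight* is a bounded measurable function $u$ on $E^N$, which is a constant if $N=0$. Let $U(Q)=\int u\,dQ^N$ and, for real $t$,

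$$
f_{u,t}=\operatorname{Sym}\{(h-t)\otimes(h-t)\otimes u\}.
$$

Then

$$
\mathbb E f_{u,t}(\mathbf X_i)=(\theta_i-t)^2\,U(P_{ki}). \tag{1}
$$

Let $\widehat\theta_i$ and $\widehat{\theta_i^2}$ be the U-statistics for $\theta_i$ and $\theta_i^2$, and let $\hat c=k^{-1}\sum_i\widehat\theta_i$. The estimator of $D_k$ used by RSJ can be written as

$$
T_k=\frac1k\sum_{i=1}^k f_{1,\hat c}(\mathbf X_i)+\frac1{k^2}\sum_{i=1}^k\Big(\widehat\theta_i^{\,2}-\widehat{\theta_i^2}\Big). \tag{2}
$$

Their test rejects when $\mathcal T_k=\sqrt k\,T_k/\hat\sigma_k>z_{1-\alpha}$, where $\hat\sigma_k^2$ is the sample variance of the $f_{1,\hat c}(\mathbf X_i)$. For a general weight we use

$$
\mathcal T_k(u)=\frac{\sum_i f_{u,\hat c}(\mathbf X_i)}{\big\{\sum_i f_{u,\hat c}(\mathbf X_i)^2+k^{3/4}\big\}^{1/2}} .
$$

The term $k^{3/4}$ removes the need for a lower bound on the variances under $H_0$.

## 3 Asymptotic power

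Fix a distribution $P$ with $\int h^4dP^m<\infty$. Put

$$
c=\theta(P),\qquad \tilde h=h-c,\qquad \tilde h_1(x)=\int\tilde h(x,\cdot)\,dP^{m-1},\qquad \sigma_1^2=\int\tilde h_1^2\,dP .
$$

For $\delta>0$, let $\mathcal A(P,\delta)$ be the class of regular arrays such that

$$
\max_i\|P_{ki}-P\|_{TV}\to0,\qquad \sqrt k\,D_k\to\delta,\qquad \sup_{k,i}\sqrt k\,(\theta_i-\bar\theta)^2<\infty .
$$

These alternatives satisfy Assumption 1(ii) of RSJ with $a_k=\sqrt k$.

**Assumption 1.**

(i) $\sigma_1^2>0$.

(ii) For some $g_1,\dots,g_r\in L^2(P)$, the homogeneous polynomial
$$y\mapsto\int\tilde h\,(y_1g_1+\dots+y_rg_r)^{\otimes m}\,dP^m$$
is non-zero and irreducible over $\mathbb R$.

Part (i) is the non-degeneracy condition of RSJ. Part (ii) prevents $\theta-c$ from being a product of parameters of lower degree. It follows from (i) when $m=1$. When $m=2$ it holds as soon as the integral operator with kernel $\tilde h$ has rank at least three. Section 5 verifies the assumption for the parameters studied by RSJ.

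Define

$$
V(u)=\int f_{u,c}^2\,dP^n,\qquad V=V(1),\qquad V_*=\inf\{V(u):U(P)=1\}. \tag{3}
$$

Since $V(u)$ is continuous in $u\in L^2(P^N)$, the infimum does not change if square integrable weights are allowed. Theorem 2 below shows that $V_*>0$ under Assumption 1(i).

**Lemma 1.** *Let $u$ be a weight.*

*(a) The test that rejects when $\mathcal T_k(u)>z_{1-\alpha}$ is valid.*

*(b) Suppose that Assumption 1(i) holds and $U(P)>0$. Along every array in $\mathcal A(P,\delta)$, the power of this test tends to $\Phi\{z_\alpha+\delta U(P)/\sqrt{V(u)}\}$, and the power of the RSJ test tends to $\Phi(z_\alpha+\delta/\sqrt V)$.*

The last limit is the one in Proposition 2 of RSJ.

The best weight depends on $P$, so we select it from the data. Fix increasing finite partitions $\mathcal B_1,\mathcal B_2,\dots$ that generate $\mathcal E$. Let $u_1=1,u_2,\dots$ enumerate the rational-valued weights that are measurable with respect to some $\mathcal B_l^{\otimes N}$. For an integer $J\ge1$, the test $\phi^{[J]}$ is defined as follows.

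1. Using only the first $\lfloor\sqrt k\rfloor$ samples, compute $\hat c$, the average $\hat U_j$ of $u_j(X_{i1},\dots,X_{iN})$, and the average $\hat V_j$ of $f_{u_j,\hat c}(\mathbf X_i)^2$.
2. Let $\hat\jmath$ minimize $\hat V_j/\hat U_j^2$ among the $j\le J$ with $\hat U_j\ge1/2$.
3. Apply the test of Lemma 1 with weight $u_{\hat\jmath}$ to the remaining samples.

This test depends on neither $P$ nor $\delta$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\delta>0$.*

*(a) For every valid $\phi$ there is an array in $\mathcal A(P,\delta)$ along which*
$$\limsup\mathbb E\phi_k\le\Phi(z_\alpha+\delta/\sqrt{V_*}).$$

*(b) Each $\phi^{[J]}$ is valid. There are numbers $V=V^{[1]}\ge V^{[2]}\ge\cdots$, converging to $V_*$, such that along every array in $\mathcal A(P,\delta)$*
$$\liminf\mathbb E\phi^{[J]}_k\ge\Phi\big(z_\alpha+\delta/\sqrt{V^{[J]}}\big).$$

*Consequently,*

$$
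\sup_{\phi\ \mathrm{valid}}\ \inf_{\mathcal A(P,\delta)}\ \liminf\mathbb E\phi_k=\Phi\big(z_\alpha+\delta/\sqrt{V_*}\big).
$$

If $V_*<V$ and $J$ is large, then $\phi^{[J]}$ is asymptotically more powerful than the RSJ test at every alternative in $\mathcal A(P,\delta)$.

**Remark 1.** Far from $P$, the factor $U(P_{ki})$ in (1) may be negative. To retain consistency one can also reject whenever $\sqrt k\,T_k>\log k$, as in the power enhancement method of Fan, Liao and Yao (2015). Since $T_k=D_k+O_{\mathbb P}(k^{-1/2})$ for regular arrays, this preserves validity and Theorem 1(b). The resulting test is consistent along regular arrays with $\sqrt kD_k/\log k\to\infty$.

## 4 Relative efficiency

The limiting powers above depend on $k$ through $kD_k^2/V$ and $kD_k^2/V_*$. Hence $V/V_*$ is the Pitman ratio between the number of populations needed by the RSJ test and the number needed to reach the same power on the envelope. We call the RSJ test *efficient* at $P$ if $V=V_*$.

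**Theorem 2.** *Under Assumption 1(i), for every $n\ge2m$,*

$$
\frac{2m^4\sigma_1^4}{n(n-1)}\le V_*\le V\le\{4^m-m(2m+1)\}\,V_* .
$$

*Moreover, $V=V_*$ if $m=1$ or $n=2m$. For fixed $h$ and $P$, $V/V_*=1+O(1/n)$ as $n\to\infty$.*

The last statement is not uniform in the kernel. Let $K_m$ be the supremum of $V/V_*$ over all $n\ge2m$, all sample spaces, and all pairs $(h,P)$ that satisfy Assumption 1. The next result shows that the exponential factor in Theorem 2 is needed.

**Theorem 3.** *For every $m\ge2$,*

$$
K_m\ge\frac{4^{m-1}}{\sqrt{18m-6}},
$$

*even if $E$ has three points and $P$ is uniform. Hence $K_m^{1/m}\to4$ as $m\to\infty$. In addition, $K_1=1$, $\;2<K_2\le6$ and $6<K_3\le43$.*

For kernels of degree two, efficiency reduces to one condition that does not involve $n$.

**Proposition 1.** *Let $m=2$ and $n\ge5$, and suppose that Assumption 1(i) holds. Then $V=V_*$ if and only if the function $x\mapsto\int\tilde h(x,y)\,\tilde h_1(y)\,dP(y)$ is $P$-almost surely constant.*

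**Remark 2.** The bound on the possible gain extends to unequal sample sizes and to heterogeneous limits. Divide the populations into finitely many classes. Suppose that class $t$ has limiting proportion $\pi_t>0$ and sample size $n_t\ge2m$. Suppose also that its populations approach a distribution $P_t$ that satisfies Assumption 1 and $\theta(P_t)=c$. Then Theorem 1(a) holds with $\sum_t\pi_tV_{*,t}$ in place of $V_*$, and the limiting power of the RSJ test is as in Lemma 1 with $\sum_t\pi_tV_t$ in place of $V$. The ratio of these two sums is at most $4^m-m(2m+1)$.

## 5 Examples

For $m=2$, write $\tilde h_2(x,y)=\tilde h(x,y)-\tilde h_1(x)-\tilde h_1(y)$, and let $B$ be the integral operator with kernel $\tilde h_2$. The condition of Proposition 1 is equivalent to $B\tilde h_1=0$.

### 5.1 Variance

Let $h(x,y)=(x-y)^2/2$. Suppose that $P$ has mean $\mu$, a finite eighth moment and at least three support points. Then $\tilde h_1(x)=\{(x-\mu)^2-c\}/2$ is non-zero and $\tilde h$ has rank three, so Assumption 1 holds. Since $\tilde h_2(x,y)=-(x-\mu)(y-\mu)$, we have

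$$
B\tilde h_1(x)=-\tfrac12(x-\mu)\,\mathbb E(X-\mu)^3 .
$$

Thus, for $n\ge5$, the RSJ test is efficient exactly when the skewness is zero.

For the standard exponential distribution, $n=5$ and $u(x)=1+b(x-1)$, we show in Section 7 that

$$
120\,V(u)=1048-832\,b+1112\,b^2 . \tag{4}
$$

Taking $b=52/139$ gives $V/V_*>1.17$.

### 5.2 Gini mean difference

Let $h(x,y)=|x-y|$. Suppose that $P$ has a finite fourth moment and at least three support points $x_1<x_2<x_3$. The function $\tilde h_1$ is convex, with right derivative $2P(-\infty,x]-1$. If it vanished on the support, it would vanish on $[x_1,x_3]$, which is impossible because its derivative increases across $x_2$. Hence $\sigma_1^2>0$.

For every non-zero $g\in L^2(P)$ with mean zero,

$$
\int\tilde h\,g^{\otimes2}\,dP^2=-2\int_{\mathbb R}\Big(\int_{x\le t}g\,dP\Big)^2dt<0 .
$$

This quadratic form is therefore negative definite on a space of dimension at least two. It is positive at $g=1+t\tilde h_1$ for small $t>0$. So its rank is at least three, and Assumption 1 holds. The same display shows that $B\tilde h_1\ne0$. Consequently, for all such $P$,

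$$
V=V_*\quad\text{if } n=4,\qquad\qquad 1<V/V_*\le6\quad\text{if } n\ge5 .
$$

### 5.3 Spearman's rho

Here $m=3$. Suppose that $P$ has a density on $\mathbb R^2$ that is bounded away from zero on some square, and let $F_1,F_2$ be its marginal distribution functions. The function $\tilde h_1(x,y)$ is continuous, and equals $4F_1(x)F_2(y)$ plus a function of $x$ and a function of $y$. Its mixed differences inside the square are non-zero, so $\sigma_1^2>0$.

Choose $g_1,\dots,g_4$ so that the measures $g_j\,dP$ are uniform on four disjoint subsquares along the increasing diagonal. Their mixture with weights $y_j$ has Spearman's rho $1-\sum_jy_j^3$. The polynomial in Assumption 1(ii) is therefore

$$
(1-c)\Big(\sum_jy_j\Big)^3-\sum_jy_j^3 .
$$

At a singular point of this cubic surface all the $y_j^2$ are equal, so it has finitely many singular points in complex projective space. A reducible cubic surface is singular along a curve. Thus Assumption 1 holds. The RSJ test is efficient for $n=6$, and $V/V_*\le43$ for every $n\ge6$.

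## 6 Conclusions and future work

For a fixed sample size, and under Assumption 1, the local maximin power of the RSJ test can be improved only by weighting. The gain is nil for linear parameters and for the smallest sample size that the test allows. In the worst case it is $4^{m+o(m)}$.

Our bounds on $K_m$ differ by a factor of order $\sqrt m$, and we have not determined $K_2$. Theorem 1(a) remains true for any class of alternatives that contains $\mathcal A(P,\delta)$. For larger classes, such as those in which a few populations stay far from $P$, we have not shown that the bound is attained. Kernels that violate Assumption 1(ii), and the finite-sample behavior of $\phi^{[J]}$, are also left for future work.

## 7 Proofs

We begin by translating kernels into polynomials. A *form* is a real homogeneous polynomial. Forms are given the inner product for which $\langle x^\beta,x^\gamma\rangle$ equals $\beta!$ if $\beta=\gamma$, and zero otherwise.

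Choose an orthonormal basis $e_0=1,e_1,\dots$ of $L^2(P)$ such that, for each $l$, an initial segment spans the $\mathcal B_l$-measurable functions. Put $g_x=\sum_jx_je_j$ and $o=(1,0,0,\dots)$. For $f\in L^2(P^d)$ define

$$
F_f(x)=\int f\,g_x^{\otimes d}\,dP^d .
$$

The symmetrized product of basis functions with multiplicities $\beta$ is mapped to $x^\beta$, and has second moment $\beta!/d!$. Different $\beta$ give orthogonal kernels. Hence $f\mapsto F_f$ is a bijection between symmetric square integrable kernels and forms of degree $d$ with finite norm, and

$$
F_{f\otimes f'}=F_fF_{f'},\qquad F_f(o)=\int f\,dP^d,\qquad \int\operatorname{Sym}f\,\operatorname{Sym}f'\,dP^d=\frac{\langle F_f,F_{f'}\rangle}{d!}. \tag{5}
$$

In the last identity both kernels have degree $d$. With $a=F_{\tilde h}$, we obtain

$$
V(u)=\frac{\|a^2F_u\|^2}{n!},\qquad V=\frac{\|a^2x_0^N\|^2}{n!},\qquad V_*=\inf_{W(o)=1}\frac{\|a^2W\|^2}{n!}, \tag{6}
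$$

where $W$ ranges over the forms of degree $N$.

Keeping only the variables that belong to $\mathcal B_l$ replaces each kernel by its conditional expectation given the cells of its arguments. These conditional expectations converge in $L^2$. It therefore suffices to prove norm inequalities for finitely many variables.

For a form $A$, let $A_j$ be the sum of its monomials of total degree $j$ in $z=(x_1,x_2,\dots)$.

**Lemma 2.** *Let $A$ and $W$ be forms of degrees $d$ and $N$, with $W(o)=1$. Then*

$$
\|A_jx_0^N\|^2\le\binom dj\|AW\|^2,\qquad 0\le j\le d .
$$

*Proof.* Put $\Psi_\gamma=\|(\partial^\gamma A)(\partial)W\|^2/\gamma!$, which vanishes for $|\gamma|>d$. By identity (A.1) of the appendix, $\|AW\|^2=\sum_\gamma\Psi_\gamma$. Applying the same identity to each $\partial^\beta A$, and then Vandermonde's identity, gives

$$
\sum_{|\beta|=j}\frac{\|W\partial^\beta A\|^2}{\beta!}
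=\sum_\gamma\Psi_\gamma\sum_{|\beta|=j}\binom\gamma\beta
=\sum_\gamma\binom{|\gamma|}j\Psi_\gamma\le\binom dj\|AW\|^2 .
$$

Consider a multi-index $\beta$ with $|\beta|=j$ that involves only $z$. Let $c_\beta$ be the coefficient of $x_0^{d-j}z^\beta$ in $A$. The coefficient of $x_0^{N+d-j}$ in $W\partial^\beta A$ is $\beta!\,c_\beta$, so

$$
\frac{\|W\partial^\beta A\|^2}{\beta!}\ge\beta!\,c_\beta^2\,(N+d-j)! .
$$

The sum of the right-hand side over these $\beta$ is $\|A_jx_0^N\|^2$. ∎

**Proof of Theorem 2.** Let $A=a^2$. Since $a(o)=0$, we have $A_0=A_1=0$ and $A_2=m^2x_0^{2m-2}F_{\tilde h_1}^2$. If $W(o)=1$, then $(AW)_2=A_2x_0^N$. Parts of different degree in $z$ are orthogonal, so

$$
\|AW\|^2\ge\|A_2x_0^N\|^2=2m^4\sigma_1^4\,(n-2)! .
$$

This proves the lower bound on $V_*$. Using this inequality for $j=2$ and Lemma 2 for $j\ge3$, we get

$$
\|Ax_0^N\|^2=\sum_{j=2}^{2m}\|A_jx_0^N\|^2\le\Big\{1+\sum_{j=3}^{2m}\binom{2m}j\Big\}\|AW\|^2=\{4^m-m(2m+1)\}\,\|AW\|^2 .
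$$

The constant equals one when $m=1$. When $n=2m$, the only admissible weight in (3) is $u=1$. Finally,

$$
\|A_jx_0^N\|^2=\frac{(n-j)!}{(2m-j)!}\,\|A_j\|^2 . \tag{7}
$$

Hence $V=2m^4\sigma_1^4/\{n(n-1)\}+O(n^{-3})$, which gives the last assertion. ∎

**Proof of Lemma 1.** For a regular array, $\Delta=\hat c-\bar\theta=O_{\mathbb P}(k^{-1/2})$. Put $\xi_i=f_{u,\bar\theta}(\mathbf X_i)$. Since $f_{u,t}$ is quadratic in $t$,

$$
f_{u,\hat c}(\mathbf X_i)=\xi_i-2\Delta\zeta_i+\Delta^2\chi_i .
$$

The triples $(\xi_i,\zeta_i,\chi_i)$ are independent and have uniformly bounded fourth moments, and $\mathbb E\zeta_i=(\theta_i-\bar\theta)U(P_{ki})$. It follows that

$$
\sum_i\zeta_i=O_{\mathbb P}\big(\sqrt k+k\sqrt{D_k}\big),\qquad \sum_i\{f_{u,\hat c}(\mathbf X_i)-\xi_i\}^2=O_{\mathbb P}(1).
$$

With $s_k^2=\sum_i\mathbb E\xi_i^2$, the inequalities of Chebyshev and Cauchy–Schwarz give

$$
\sum_if_{u,\hat c}(\mathbf X_i)=\sum_i\xi_i+O_{\mathbb P}\big(1+\sqrt{kD_k}\big),\qquad
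\sum_if_{u,\hat c}(\mathbf X_i)^2=s_k^2+O_{\mathbb P}(\sqrt k). \tag{8}
$$

(a) Under $H_0$ the $\xi_i$ are centered, by (1). Along a subsequence with $s_k^2\le k^{2/3}$, we have $\mathcal T_k(u)=O_{\mathbb P}(k^{1/3-3/8})$, so the rejection probability tends to zero.

Along a subsequence with $s_k^2>k^{2/3}$, we have $\sum_i\mathbb E\xi_i^4/s_k^4\to0$. By Lyapunov's theorem, $\sum_i\xi_i/s_k$ is asymptotically standard normal. By (8), the denominator of $\mathcal T_k(u)$ is at least $s_k\{1+o_{\mathbb P}(1)\}$. The upper limit of the rejection probability is therefore at most $\alpha$.

(b) Convergence in total variation and the bound on the fourth moments give, uniformly in $i$,

$$
\theta_i\to c,\qquad U(P_{ki})\to U(P),\qquad \mathbb E\xi_i^2\to V(u).
$$

Here $V(u)\ge U(P)^2V_*>0$. By (1), $\max_i|\mathbb E\xi_i|\to0$ and $k^{-1/2}\sum_i\mathbb E\xi_i\to\delta U(P)$. Lyapunov's theorem and (8) show that $\mathcal T_k(u)$ is asymptotically normal with mean $\delta U(P)/\sqrt{V(u)}$ and variance one.

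The last term of (2) is $O_{\mathbb P}(1/k)$, and $\hat\sigma_k^2\to V$ in probability. Hence $\mathcal T_k=\mathcal T_k(1)+o_{\mathbb P}(1)$. ∎

The lower bound uses two further lemmas. Let $a^{(l)}$ be the restriction of $a$ to the variables of $\mathcal B_l$. Let $V_{*l}$ be the minimum of $\|(a^{(l)})^2W\|^2/n!$ over the forms $W$ of degree $N$ in these variables with $W(o)=1$.

**Lemma 3.** *Under Assumption 1, for all large $l$ the form $a^{(l)}$ is irreducible and its gradient in $z$ at $o$ is non-zero. Moreover, $\liminf_lV_{*l}\ge V_*$.*

*Proof.* The gradient consists of the initial coordinates of $m\tilde h_1$, so it is non-zero for large $l$. This also settles irreducibility when $m=1$.

Let $m\ge2$. In a fixed number of variables, the forms of degree $m$ that are products of two forms of positive degree make up a closed set, which contains zero. Indeed, products of factors of norm one form a compact set that does not contain zero.

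Replace each $g_j$ in Assumption 1(ii) by its conditional expectation given $\mathcal B_l$. The resulting forms in $y$ converge to an irreducible form, so they are non-zero and irreducible for large $l$. They are obtained from $a^{(l)}$ by a linear substitution, under which a factorization of $a^{(l)}$ would persist. Hence $a^{(l)}$ is irreducible.

Write $A=(a^{(l)})^2$. Let $W$ attain $V_{*l}$, and let $u^{(l)}$ be its symmetric kernel, which is a weight with mean one. By (5), Bombieri's inequality (A.2) and (7),

$$
\|A\|^2\,N!\int(u^{(l)})^2dP^N\le\|AW\|^2\le\|Ax_0^N\|^2\le\frac{n!}{(2m)!}\|A\|^2 .
$$

Thus $\int(u^{(l)})^2dP^N\le\binom n{2m}$. Let $\tilde h^{(l)}$ be the conditional expectation of $\tilde h$ given $\mathcal B_l^{\otimes m}$. Then

$$
\sqrt{V_*}\le\sqrt{V(u^{(l)})}\le\sqrt{V_{*l}}+\binom n{2m}^{1/2}\big\|\tilde h\otimes\tilde h-\tilde h^{(l)}\otimes\tilde h^{(l)}\big\|_{L^2(P^{2m})},
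$$

and the last term tends to zero as $l\to\infty$. ∎

Fix such an $l$. In the next lemma and in the proof of Theorem 1(a), all forms are in the variables of $\mathcal B_l$, and we write $a$ for $a^{(l)}$. Choose a vector $v$ with $v_0=0$ and $\partial_va(o)=1$. For $0<\eta<1/2$ put

$$
Z=\{x:\ x_0=1,\ a(x)=0,\ \partial_va(x)\ne0,\ \|g_x-1\|_\infty<\eta\}.
$$

If $x_0=1$ and $\|g_x-1\|_\infty<\eta$, then $g_x$ is the density with respect to $P$ of a distribution whose parameter is $c+a(x)$. The points of $Z$ therefore represent distributions with parameter $c$.

**Lemma 4.** *If a form $F$ satisfies $F=\partial_vF=0$ on $Z$, then $a^2$ divides $F$.*

*Proof.* We first show that $a$ divides every form $F$ that vanishes on $Z$. Take linear coordinates $(t,x')$ in which $\partial_t=\partial_v$. The irreducible polynomial $a$ has positive degree in $t$. If it does not divide $F$, then $a$ and $F$ are coprime in $\mathbb R(x')[t]$, by Gauss's lemma. Clearing denominators, we find a non-zero polynomial $R(x')$ in the ideal generated by $a$ and $F$.

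By the implicit function theorem, for every $x'$ in an open set there is a zero $(t,x')$ of $a$ close to $o$. Dividing this zero by its coordinate $x_0$ gives a point of $Z$. By homogeneity, $F(t,x')=0$. So $R$ vanishes on an open set, which is a contradiction.

Now write $F=aF'$. On $Z$ we have $0=\partial_vF=F'\,\partial_va$. Hence $F'$ vanishes on $Z$, and $a$ divides $F'$. ∎

**Proof of Theorem 1(a).**

*Step 1: the target score.* Let $G=a^2W$, where $W$ attains $V_{*l}$, and let $s$ be the symmetric kernel of $G$. Then $\int s^2dP^n=V_{*l}$ and $G(o)=0$. The first-order condition for the minimum is

$$
\langle G,a^2W'\rangle=n!\,V_{*l}\,W'(o)\qquad\text{for every form $W'$ of degree } N .
$$

We also have $\tfrac12\partial_v^2(a^2W')(o)=W'(o)$. Therefore the linear functional

$$
\Lambda(F)=\frac{\langle G,F\rangle}{n!\,V_{*l}}-\frac12\partial_v^2F(o),
$$

defined on the forms of degree $n$, vanishes on all multiples of $a^2$. By Lemma 4 and finite-dimensional linear algebra, there are points $x^{(1)},\dots,x^{(L)}\in Z$ and real numbers $b_j,b_j'$ such that

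$$
\Lambda(F)=\sum_{j=1}^L\big\{b_jF(x^{(j)})+b_j'\,\partial_vF(x^{(j)})\big\}. \tag{9}
$$

Taking $F=x_0^n$ shows that $\sum_jb_j=0$.

*Step 2: the priors.* Put $\epsilon=\delta/\sqrt k$ and $\tau^2=\epsilon/(1-\eta)$. Writing $[x]$ for the point mass at $x$, define

$$
\begin{aligned}
\mu_0&=(1-\eta)[o]+\frac\eta L\sum_j[x^{(j)}],\\
\mu_1&=\frac{1-\eta}2\big([o+\tau v]+[o-\tau v]\big)+\sum_j\Big(\frac\eta L+\epsilon b_j\Big)\Big[x^{(j)}+\frac{\epsilon Lb_j'}\eta\,v\Big].
\end{aligned}
$$

For large $k$ both are probability measures, and all their atoms satisfy $x_0=1$ and $\|g_x-1\|_\infty<\eta$. Taylor's formula and (9) give, for each form $F$ of degree $n$,

$$
\int F\,d\mu_1-\int F\,d\mu_0=\epsilon\Big\{\frac12\partial_v^2F(o)+\Lambda(F)\Big\}+O(\epsilon^2)=\frac{\epsilon\,\langle G,F\rangle}{n!\,V_{*l}}+O(\epsilon^2).
$$

Draw the $k$ populations independently from $\mu_0$, or independently from $\mu_1$. The samples are then independent and identically distributed. Their density with respect to $P^n$ is $p_0=\int g_x^{\otimes n}d\mu_0$ or $p_1=\int g_x^{\otimes n}d\mu_1$, respectively. These densities and $s$ belong to the finite-dimensional space of symmetric $\mathcal B_l^{\otimes n}$-measurable kernels. By (5), the last display means that

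$$
p_1=p_0+\epsilon\,s/V_{*l}+O(\epsilon^2)\qquad\text{uniformly.}
$$

Also, $p_0\ge1-\eta$. Expanding the logarithm, we find that the log-likelihood ratio of the $k$ samples converges in law under $p_0$ to $\mathcal N(-I/2,I)$, where

$$
I=\frac{\delta^2}{V_{*l}^2}\int\frac{s^2}{p_0}\,dP^n\le\frac{\delta^2}{(1-\eta)V_{*l}} . \tag{10}
$$

*Step 3: the power bound.* Every array whose populations are atoms of $\mu_0$ is regular and satisfies $H_0$. Apply validity to the array that maximizes $\mathbb E\phi_k$ for each $k$. It shows that the rejection probability under $p_0$ has upper limit at most $\alpha$. By the Neyman–Pearson lemma and Le Cam's third lemma (van der Vaart, 1998, Chapters 6 and 15), the rejection probability under $p_1$ has upper limit at most $\Phi(z_\alpha+\sqrt I)$.

Let $\mathcal A_k(\eta)$ be the set of $k$-tuples of distributions whose densities with respect to $P$ lie in $[1-\eta,1+\eta]$ and which satisfy

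$$
|\sqrt kD_k-\delta|\le\eta,\qquad \max_i\sqrt k\,(\theta_i-\bar\theta)^2\le3\delta .
$$

Under $\mu_1$, the difference $\theta_i-c$ equals $\pm\tau+O(\epsilon)$ with probability $(1-\eta)/2$ for each sign, and is $O(\epsilon)$ otherwise. Hence $\bar\theta-c=O_{\mathbb P}(k^{-1/2})$, and the populations belong to $\mathcal A_k(\eta)$ with probability tending to one. We conclude that

$$
\limsup_k\ \inf_{\mathcal A_k(\eta)}\mathbb E\phi_k\le\Phi\big\{z_\alpha+\delta/\sqrt{(1-\eta)V_{*l}}\big\}.
$$

The left-hand side does not depend on $l$. By Lemma 3, we may therefore replace $V_{*l}$ by $V_*$.

Finally, let $\eta=\eta_k\to0$ slowly enough, and choose in each $\mathcal A_k(\eta_k)$ a tuple within $1/k$ of the infimum. The resulting array belongs to $\mathcal A(P,\delta)$ and has the required property. ∎

**Proof of Theorem 1(b).** The index $\hat\jmath$ takes finitely many values and is independent of the samples used in step 3 of the test. Validity follows from Lemma 1(a).

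Write $U_j=\int u_j\,dP^N$ and

$$
V^{[J]}=\min\{V(u_j)/U_j^2:\ j\le J,\ U_j>1/2\}.
$$

Then $V^{[1]}=V$. The $u_j$ are dense in $L^2(P^N)$, so $V^{[J]}$ decreases to $V_*$.

Along an array in $\mathcal A(P,\delta)$, we have $\hat U_j\to U_j$ and, by (8), $\hat V_j\to V(u_j)$ in probability. With probability tending to one, the selected index therefore satisfies $U_{\hat\jmath}\ge1/2$ and $V(u_{\hat\jmath})/U_{\hat\jmath}^2\le V^{[J]}$.

Since $\max_i(\theta_i-\bar\theta)^2=O(k^{-1/2})$, deleting $\lfloor\sqrt k\rfloor$ populations changes the sum of squared deviations $kD_k$ by $O(1)$. Lemma 1(b) thus applies to the remaining samples with the same $\delta$, and the result follows. ∎

**Proof of Remark 2.** Carry out Steps 1 and 2 above in each class, with

$$
\epsilon_t=\frac{\delta}{\sqrt k}\,\frac{V_{*l,t}}{\sum_{t'}\pi_{t'}V_{*l,t'}}
$$

in place of $\epsilon$. Then $\sqrt kD_k\to\delta$ in probability. The log-likelihood ratios of the classes are independent and add up. Hence (10) becomes $I\le\delta^2/\{(1-\eta)\sum_t\pi_tV_{*l,t}\}$, and Step 3 is unchanged.

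In the proof of Lemma 1(b) with $u=1$, the only change is that $s_k^2/k\to\sum_t\pi_tV_t$. The bound on the ratio follows by applying Theorem 2 to each class. ∎

**Proof of Theorem 3.** Let $P$ be uniform on three points, so that the variables are $x_0,x_1,x_2$. For $0<p<1$ put

$$
t=\sqrt{(1-p)/p},\qquad y=x_0-tx_1,\qquad \nu=2m-2 .
$$

For $\kappa>0$, let $h$ be the symmetric kernel whose form is

$$
a=x_2\,y^{m-1}+\kappa\,x_1^m .
$$

Then $c=a(o)=0$, and the derivative of $a$ in $x_2$ at $o$ equals one. As a polynomial in $x_2$, $a$ has degree one and coprime coefficients, so it is irreducible. Thus Assumption 1 holds.

Let $W$ be a form of degree $N$ in $x_0,x_1$ with $W(o)=1$. Use it in (6) and let $\kappa\to0$. The factor $x_2^2$ multiplies both squared norms by two, so

$$
K_m\ge\frac{\|y^\nu x_0^N\|^2}{\|y^\nu W\|^2}. \tag{11}
$$

Put $n'=N+\nu=n-2$. The binomial theorem gives

$$
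\frac{\|y^\nu x_0^N\|^2}{n'!}=\sum_{j=0}^\nu\binom\nu j^2\binom{n'}j^{-1}t^{2j}.
$$

To minimize the denominator of (11), use the orthonormal linear forms $y_1=\sqrt p\,y$ and $y_2=\sqrt{1-p}\,(x_0+x_1/t)$. Their values at $o$ are $\sqrt p$ and $\sqrt{1-p}$. The multiples of $y^\nu$ of degree $n'$ have the orthonormal basis

$$
\frac{y_1^iy_2^{n'-i}}{\sqrt{i!\,(n'-i)!}},\qquad \nu\le i\le n' .
$$

By the Cauchy–Schwarz inequality, the least squared norm of such a multiple with value one at $o$ is

$$
\Big\{\sum_{i=\nu}^{n'}\frac{p^i(1-p)^{n'-i}}{i!\,(n'-i)!}\Big\}^{-1}=\frac{n'!}{\mathbb P\{\mathrm{Bin}(n',p)\ge\nu\}} .
$$

Take $p=\lambda/n$ and let $n\to\infty$ in (11). For every $\lambda>0$ we obtain

$$
K_m\ge\mathbb P\{\mathrm{Poisson}(\lambda)\ge\nu\}\sum_{j=0}^\nu\binom\nu j^2\frac{j!}{\lambda^j}\ \ge\ \sum_{i=0}^\nu\binom\nu i\frac{e^{-\lambda}\lambda^i}{i!}. \tag{12}
$$

The second inequality keeps only the event $\{\mathrm{Poisson}(\lambda)=\nu\}$ and sets $i=\nu-j$.

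Divided by $2^\nu$, the last expression is a probability density in $\lambda$. It is the mixture of the gamma densities of shape $i+1$, with $i\sim\mathrm{Bin}(\nu,1/2)$. Its variance is $\nu/2+1+\nu/4$. A density bounded by $M$ has variance at least $1/(12M^2)$. Therefore

$$
K_m\ge\frac{2^\nu}{\sqrt{9\nu+12}}=\frac{4^{m-1}}{\sqrt{18m-6}} .
$$

The first bound in (12) equals $\frac72(1-3e^{-2})>2$ for $m=2$, $\lambda=2$. It equals $\frac{491}{27}(1-13e^{-3})>6$ for $m=3$, $\lambda=3$. The upper bounds are those of Theorem 2. ∎

**Proof of Proposition 1.** Identify linear forms in $z$ with their coefficient vectors, and $B$ with its matrix. Then $a=x_0\ell+q$, where $\ell=2F_{\tilde h_1}$ and $q=z^\top Bz$. The stated condition is $B\ell=0$. By (6), $V=V_*$ if and only if $a^2x_0^N$ is orthogonal to $a^2W$ for every $W$ with $W(o)=0$.

Suppose that $B\ell=0$. Since (5) holds in any orthonormal basis with $e_0=1$, we may assume that $\ell$ is a multiple of $x_1$. Then $q$ does not involve $x_1$. Assign grade $0$ to $x_0$, grade $2$ to $x_1$, and grade $1$ to the other variables. Every monomial of $a^2x_0^N$ has grade $4$. If $W(o)=0$, every monomial of $a^2W$ has grade at least $5$. The two forms are therefore orthogonal.

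Suppose now that $w=B\ell\ne0$, and take $W=x_0^{N-1}w$. Comparing powers of $x_0$,

$$
\langle a^2x_0^N,a^2W\rangle=2(N+1)!\,\langle\ell q,\ell^2w\rangle+2N!\,\langle q^2,\ell qw\rangle .
$$

Multiplication by a linear form is adjoint to differentiation in its direction. Using $\partial_\ell q=2w$, $\partial_wq=2Bw$ and $\ell\cdot Bw=|w|^2$, we find

$$
\begin{aligned}
\langle\ell q,\ell^2w\rangle&=\langle\partial_w(\ell q),\ell^2\rangle=2(\ell\cdot w)^2+4|\ell|^2|w|^2,\\
\langle q^2,\ell qw\rangle&=4\langle(Bw)q,\ell q\rangle=4|w|^2\|q\|^2+16|Bw|^2 .
\end{aligned}
$$

Both quantities are positive, so $V_*<V$. ∎

**Proof of (4).** Let $y$ and $\ell$ be the linear forms of the kernels $x-1$ and $(x-1)^2-1$. For the standard exponential distribution, $|y|^2=1$, $\ell\cdot y=2$ and $|\ell|^2=8$. Thus $\ell=2y+2y'$ with $y,y'$ orthonormal. We have $a=x_0\ell-y^2$, and hence

$$
a^2x_0=x_0^3\ell^2-2x_0^2\ell y^2+x_0y^4,\qquad a^2y=x_0^2\ell^2y-2x_0\ell y^3+y^5 .
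$$

Expanding in $y$ and $y'$ gives

$$
\begin{aligned}
\|a^2x_0\|^2&=6\cdot128+8\cdot32+24=1048,\\
\langle a^2x_0,a^2y\rangle&=-4\cdot80-2\cdot48=-416,\\
\|a^2y\|^2&=2\cdot256+4\cdot120+120=1112 .
\end{aligned}
$$

Now apply (6) with $F_u=x_0+by$. ∎

## Appendix A. Classical results on products of polynomials

The inner product of Section 7 can be written as $\langle F,G\rangle=\{F(\partial)G\}(0)$. It is invariant under orthogonal changes of variables, and multiplication by $A$ is adjoint to $A(\partial)$.

For real polynomials $A$ and $W$, Leibniz's formula gives

$$
A(\partial)(AW)=\sum_\gamma\frac1{\gamma!}\,(\partial^\gamma A)\cdot(\partial^\gamma A)(\partial)W .
$$

Taking the inner product with $W$ yields

$$
\|AW\|^2=\sum_\gamma\frac1{\gamma!}\,\big\|(\partial^\gamma A)(\partial)W\big\|^2 . \tag{A.1}
$$

This identity is due to Newman and Shapiro (1966); see also Reznick (1993). Trèves (1959) gave an equivalent identity for differential operators and used it to dominate the derivatives of an operator by the operator itself. The first step of the proof of Lemma 2 is an estimate of that type.

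If $A$ is a form, the terms of (A.1) with $|\gamma|=\deg A$ add up to $\|A\|^2\|W\|^2$. This gives Bombieri's inequality (Beauzamy et al., 1990):

$$
\|AW\|\ge\|A\|\,\|W\| . \tag{A.2}
$$
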